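# A Pigeonhole Proof of the Probabilistic Correctness of NeuReach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error guarantee for NeuReach, Sun and Mitra's tool for learning reachability functions. The guarantee bounds the gap between the error and the empirical loss by a multiple of $\sqrt{p/N}$, for $p$ parameters and $N$ samples. This rate, which has no logarithmic factor, is usually obtained by chaining or by a comparison inequality. We obtain it from the pigeonhole principle, a covering by balls of half the radius, and McDiarmid's inequality. The proof works in every norm, lowers the constant from 12 to 8, and halves the failure probability. We also make explicit a normalization of the parameters that the original statement leaves implicit, and show that it cannot be omitted.

**Keywords:** Reachability analysis · Generalization bounds · Bounded differences

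## 1 Introduction

A reachable set learned from simulations can miss states that the system actually visits. Before using it for verification or monitoring, one needs to know how often this happens. Sun and Mitra [13, Theorem 1] answer this question for NeuReach: with high probability, the error exceeds the empirical loss by at most a term of order $\sqrt{p/N}$ and a chosen tolerance.

Their proof passes to Rademacher averages by symmetrization, removes the loss function by Talagrand's contraction lemma, and quotes an estimate based on Dudley's entropy integral [1]. McDiarmid's inequality then turns the resulting bound on an expectation into a bound that holds with high probability. Most of the work is in the quoted estimate. The usual elementary substitute, a union bound over one fine net, loses a logarithmic factor and does not prove the theorem.

In this paper, we show that McDiarmid's inequality can bound the expectation as well. Split the parameter set into at most $5^p$ pieces of half the radius. Some fixed piece accounts for the worst generalization gap with probability at least $5^{-p}$. By concentration, passing to that piece changes the expected worst gap very little. This gives an inequality $c\le c/2+O(\sqrt{p/N})$ for the best constant $c$ in the desired bound, and we solve it for $c$.

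**Contributions.** (1) We prove the guarantee of [13], with better constants, using McDiarmid's inequality as the only quoted result (Theorem 1). (2) We extend it to arbitrary parameter sets, with a bound that depends on the size of the learned parameter (Corollary 1). (3) We show that some dependence on the scale of the parameters is necessary (Proposition 1).

## 2 Related work

**Guarantees for data-driven reachability.** Scenario optimization, conformal prediction and the holdout method all give probabilistic guarantees for learned reachable sets; see [5] for a comparison. The guarantee in [13] comes instead from uniform convergence over a class that is Lipschitz in its parameter.

**Lipschitz parameterized classes.** The rate $\sqrt{p/N}$ for these classes is well known. A single net gives it up to a logarithm, as in [12, Corollary 26]. Dudley's chaining [6] removes the logarithm [1], and Long and Sedghi [8] state the result for the unit ball of any norm. For the Euclidean norm, a shorter derivation combines symmetrization with Gaussian comparison, as in [2, Theorem 14], or with Maurer's vector-contraction inequality [9]. The comparison inequality then does the main work. Section 5.1 compares these routes with ours.

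**Sources of the ideas used here.** The closest earlier argument that we know is that of Maurer, Pontil and Romera-Paredes [10, Lemma 2]. They bound the Rademacher average of a finite union by the largest average of a piece plus a concentration term, and they describe this principle as already known. Their proof takes a union bound and integrates the tail. Our halving step is an inequality of the same kind, proved by applying concentration to the *difference* of two suprema.

Bounding a mean by showing that a concentrated variable sometimes vanishes is the classical argument for concentration in Hamming distance [3, Chapter 7]. Absorbing a fraction of the unknown into the left-hand side is familiar from net bounds on operator norms [14, Section 4.4]. Van Handel [7] also uses absorption to control chaining functionals. Our contribution is the combination of these devices into a proof, which we have not seen elsewhere.

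## 3 Problem setup and an overview of the proof

We follow the notation of [13]. A sample $X=(\mathcal X_0,t,x_0)$ consists of a random initial set, a random time, and an initial state drawn from a distribution $\mathcal D(\mathcal X_0)$ with mean $\bar x_0$. The state reached from $x_0$ at time $t$ is $\xi(x_0,t)$. A parameter $\theta$ in a nonempty set $\mathcal W\subseteq\mathbb R^p$ determines a matrix-valued function $C_\theta$, and we put

$$g_\theta(X)=\big\|C_\theta(\mathcal X_0,t)\,\big(\xi(x_0,t)-\xi(\bar x_0,t)\big)\big\|_2 .$$

The predicted ellipsoid misses the state exactly when $g_\theta(X)>1$. As in [13], each $g_\theta$ is measurable, and $L_g<\infty$ is a Lipschitz constant in the parameter:

$$|g_\theta(X)-g_{\theta'}(X)|\le L_g\|\theta-\theta'\|\qquad\text{for all }X\text{ and all }\theta,\theta'\in\mathcal W.$$

Here $\|\cdot\|$ may be any norm on $\mathbb R^p$. A set has *radius at most $r$* if it lies in some closed ball of radius $r$ in this norm.

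For $\alpha>0$, let $\ell(u)=\max\{0,1+u/\alpha\}$ and $\tilde\ell=\min\{1,\ell\}$. Given i.i.d. samples $X_1,\dots,X_N$, the error and the truncated empirical loss are

$$\operatorname{err}(\theta)=\Pr_X[g_\theta(X)>1],\qquad \hat L(\theta)=\frac1N\sum_{i=1}^N\tilde\ell\big(g_\theta(X_i)-1\big).$$

NeuReach defines $\hat\theta$ by minimizing the sample average of $\ell(g_\theta-1)-\lambda\ln\det(C_\theta^\intercal C_\theta)$. Theorem 1 of [13] asserts that, for every $\epsilon>0$, with probability at least $1-2e^{-2N\epsilon^2}$,

$$\operatorname{err}(\hat\theta)\le \hat L(\hat\theta)+\frac{12}{\alpha}L_g\sqrt{\frac pN}+\epsilon. \tag{1}$$

**Normalization of the parameters.** The statement in [13] does not mention the size of $\mathcal W$. However, its proof quotes an estimate for Lipschitz parameterized classes, whose parameters range over a unit ball [1,8]. Thus (1) is a statement about parameter sets of radius at most 1. With no restriction on $\mathcal W$ it is false, as Section 5.2 shows. We allow any radius and display it in the bound.

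**Plan of the proof.** We bound the expected worst gap over all bounded subsets of $\mathcal W$ at once, by a constant times the radius. This formulation applies equally to a set and to its pieces, so one halving step suffices.

## 4 Design of the proof: Halving the parameter set

We first record two standard facts, and then state and prove the guarantee.

### 4.1 Covering and Concentration

**Covering.** *A nonempty set $A\subseteq\mathbb R^p$ of radius at most $r$, where $r>0$, is a union of at most $5^p$ nonempty sets of radius at most $r/2$.*

Indeed, suppose that $m$ points of $A$ are pairwise more than $r/2$ apart. The balls of radius $r/4$ around them are disjoint and lie in a ball of radius $5r/4$, so comparing volumes gives $m\le5^p$. When $m$ is as large as possible, the balls of radius $r/2$ around these points cover $A$. Intersect them with $A$.

**McDiarmid's inequality [11].** *Let $F$ be a bounded measurable function of $N$ independent random variables that changes by at most $b>0$ when any one of them is replaced. Then, for $s\ge0$, each of $\Pr[F\ge\mathbb EF+s]$ and $\Pr[F\le\mathbb EF-s]$ is at most $\exp\big(-2s^2/(Nb^2)\big)$.*

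### 4.2 The Error Guarantee

**Theorem 1.** *Let $\mathcal W$ have radius at most $\rho$, where $\rho>0$. For every $\epsilon>0$, with probability at least $1-e^{-2N\epsilon^2}$, all $\theta\in\mathcal W$ satisfy*

$$\operatorname{err}(\theta)\le\hat L(\theta)+\frac{8\rho}{\alpha}L_g\sqrt{\frac pN}+\epsilon. \tag{2}$$

Taking $\theta=\hat\theta$ gives (1) for the unit ball, and indeed whenever $\rho\le3/2$. Since (2) is uniform in $\theta$, it also applies when training stops short of a minimizer.

*Proof.* Put $K=L_g/\alpha$ and $f_\theta=\tilde\ell(g_\theta-1)$. Then $f_\theta$ takes values in $[0,1]$, is $K$-Lipschitz in $\theta$, and equals 1 where $g_\theta>1$. For $\theta\in\mathcal W$ and nonempty $A\subseteq\mathcal W$, define

$$Z(\theta)=\mathbb E f_\theta(X)-\frac1N\sum_{i=1}^Nf_\theta(X_i),\qquad V(A)=\sup_{\theta\in A}Z(\theta).$$

We have $\operatorname{err}(\theta)-\hat L(\theta)\le V(\mathcal W)$ for all $\theta$. The function $Z$ is $2K$-Lipschitz and has mean zero at each point. In particular, $V(A)$ is a supremum over a countable dense subset of $A$, and so is measurable.

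Let

$$c=\sup\big\{\mathbb EV(A)/r\;:\;r>0,\ \emptyset\ne A\subseteq\mathcal W,\ A\text{ has radius at most }r\big\}.$$

For any such $A$ and any fixed $\theta\in A$, we have $V(A)\le Z(\theta)+4Kr$. Hence $c\le4K<\infty$. We claim that

$$c\le8K\sqrt{p/N}. \tag{3}$$

This is clear if $K=0$, so assume $K>0$.

First, fix $A$ and $r$ as in the definition of $c$, and cover $A$ by at most $5^p$ pieces of radius at most $r/2$. For every training set, $V(A)$ is the largest of the values of $V$ on the pieces. By the pigeonhole principle, there is a fixed piece $B$ such that

$$D=V(A)-V(B)\ge0$$

vanishes with probability at least $5^{-p}$.

Next, replacing $X_i$ by $X_i'$ adds to $Z$ the function

$$h(\theta)=\big(f_\theta(X_i)-f_\theta(X_i')\big)/N.$$

Since $B\subseteq A$, the changes in $V(A)$ and $V(B)$ both lie in $[\inf_Ah,\sup_Ah]$. This interval has length at most $4Kr/N$, because $h$ is $(2K/N)$-Lipschitz. So $D$ changes by at most $4Kr/N$, and McDiarmid's inequality with $s=\mathbb ED$ gives

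$$5^{-p}\le\Pr[D\le0]\le\exp\left(-\frac{N(\mathbb ED)^2}{8K^2r^2}\right).$$

As $\ln5<2$, it follows that $\mathbb ED\le4Kr\sqrt{p/N}$. Therefore

$$\frac{\mathbb EV(A)}r=\frac{\mathbb EV(B)}r+\frac{\mathbb ED}r\le\frac c2+4K\sqrt{\frac pN}.$$

Taking the supremum over $A$ and $r$ and subtracting $c/2$ proves (3).

Finally, $|h|\le1/N$, so replacing one sample changes $V(\mathcal W)$ by at most $1/N$. By McDiarmid's inequality, $V(\mathcal W)\le c\rho+\epsilon$ with probability at least $1-e^{-2N\epsilon^2}$. Together with (3), this gives (2). □

The spare factor of 2 in the failure probability of (1) pays for a standard union bound over radii. This removes every assumption on the size of $\mathcal W$.

**Corollary 1.** *Let $\mathcal W\subseteq\mathbb R^p$ be arbitrary, and fix $\theta_0\in\mathbb R^p$ and $\epsilon>0$. With probability at least $1-2e^{-2N\epsilon^2}$, for all integers $k\ge1$ and all $\theta\in\mathcal W$ with $\|\theta-\theta_0\|\le3k/2$,*

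$$\operatorname{err}(\theta)\le\hat L(\theta)+\frac{12k}{\alpha}L_g\sqrt{\frac pN}+\sqrt{\frac{\ln k}N}+\epsilon.$$

For $k=1$ and $\theta=\hat\theta$, this is exactly (1). One may take $\theta_0$ to be the initial weights and choose $k$ after training.

*Proof.* Apply Theorem 1 to each nonempty set $\{\theta\in\mathcal W:\|\theta-\theta_0\|\le3k/2\}$, with tolerance $\epsilon+\sqrt{(\ln k)/N}$. The failure probability is at most $k^{-2}e^{-2N\epsilon^2}$, and $\sum_{k\ge1}k^{-2}<2$. □

## 5 Evaluation

We compare the proof with the existing routes, and then justify the normalization of Section 3.

### 5.1 Comparison with earlier proofs

Each route in Table 1 ends with McDiarmid's inequality. The table lists what else it needs.

| Route | Further ingredients | Norm |
|---|---|---|
| Sun and Mitra [13], via [1] | Symmetrization, scalar contraction, covering numbers, Dudley's entropy integral | Euclidean, as quoted |
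| Chaining applied directly to $Z$ [6,14] | Sub-Gaussian increments, a maximal inequality, a sequence of nets, a chain decomposition, an entropy series | Any |
| Gaussian comparison [2] | Symmetrization, passage to Gaussian averages, a Slepian-type inequality | Euclidean |
| Vector contraction [9] | Symmetrization, Khintchine's inequality, a replacement induction over the samples | Euclidean |
| This paper | Covering at half the radius, the pigeonhole principle | Any |

Table 1: Ingredients needed in addition to McDiarmid's inequality.

Our proof therefore quotes nothing that the other proofs do not already use for their last step. It needs no auxiliary random process and no prior theorem about expected maxima.

The argument is related to chaining, since iterating the halving step would visit all scales. But that iteration would follow a single deterministic sequence of nested sets, with the same estimate at each stage. There are no links between nets to count and no entropy series to evaluate.

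### 5.2 Necessity of the normalization

Stretching the parameter space makes $L_g$ as small as we like without changing the learned ellipsoids. The following example turns this observation into a counterexample, using the default hyper-parameters of [13].

**Proposition 1.** *Let $\alpha=0.001$, $\lambda=0.03$, $N=100$ and $\epsilon=0.1$, so that $1-2e^{-2N\epsilon^2}>0.7$. There is an instance with $\mathcal W=\mathbb R$ in which, for every training set, the NeuReach objective has a minimizer and every minimizer violates (1).*

*Proof.* Take the scalar system $\xi(x,t)=x$ with $\mathcal X_0=[-1,1]$. Let $x_0$ be uniform on $\{-1,1\}$ and let $t$ be uniform on $\{1,\dots,2N\}$. List the $N$-element subsets of these times as $I_1,\dots,I_J$, and put $M=24000$.

At $\theta=jM$, let $C_\theta(t)$ equal $1-\alpha$ for $t\in I_j$ and 2 otherwise. Interpolate linearly in $\theta$ between consecutive points $jM$, and extend constantly outside $[M,JM]$. Then $g_\theta(X)=C_\theta(t)\in[1-\alpha,2]$, and we may take $L_g=(1+\alpha)/M\le2/M$.

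A sample with $C_\theta(t)=u$ contributes $1+(u-1)/\alpha-2\lambda\ln u$ to the sum being minimized. This is strictly increasing on $[1-\alpha,2]$. Some $I_j$ contains all the sampled times, so minimizers exist, and each has $C_{\hat\theta}(t)=1-\alpha$ at every sampled time. Thus $\hat L(\hat\theta)=0$, and the right-hand side of (1) is at most $2400/M+0.1=0.2$.

On the other hand, $\mathbb E_t\,C_\theta(t)=(3-\alpha)/2$ for every $\theta$. Averaging the inequality $C_\theta(t)\le1+\mathbb I(C_\theta(t)>1)$ gives $\operatorname{err}(\theta)\ge(1-\alpha)/2>0.49$. □

## 6 Conclusion

We derived the error guarantee of NeuReach from one halving step and two applications of McDiarmid's inequality. Two limitations remain. First, the constant 8 is not optimal: in the Euclidean norm, the route through [9] gives $2\sqrt2$. Second, like the original theorem and the scenario approach of [4], the result assumes independent samples. The implementation in [13] reuses each initial set for many samples, and that dependence has to be accounted for separately.
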